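# POINTWISE MINIMAX RATES BETWEEN HIGH-FREQUENCY EPISODES: EACH UNKNOWN EPISODE COSTS ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fan, Hall, Martin and Patil modelled an inhomogeneous curve as a smooth background plus $N$ short, high-frequency episodes. We ask how well such a curve can be estimated at a point that no episode covers, when the positions and frequencies of the episodes are arbitrary. The background and the compactly supported episode shapes are unknown, and range over known balls of functions with $r$ bounded derivatives. The minimax mean squared error is shown to be of exact order $n^{-2r/(2r+N+1)}$, uniformly in $N$. This is the classical rate in $N+1$ dimensions, although the curve is univariate. For derivatives the exponent decays geometrically in $N$. One estimator, built from medians of one-sided smoothers, attains these rates for all $N$ at once, with no logarithmic loss. We also find the rate as a function of the distance to the nearest episode, and show that knowing the positions and frequencies replaces $N$ by $\lfloor N/2\rfloor$ in the worst case. These results hold for densities and for equispaced regression with Normal errors. Finally, for density values and fixed $N\ge2$, we determine how much accuracy must be given up between episodes in order to be rate-optimal at an episode of given frequency $\omega=o(n)$.

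**AMS SUBJECT CLASSIFICATION.** Primary 62G07, Secondary 62C20, 62G08, 62G20.

**SHORT TITLE.** Estimation between episodes.

## 1 Introduction

A spatially adaptive curve estimator is expected to resolve sharp features where they occur, and to keep them from harming its performance elsewhere. Wavelet thresholding (Donoho and Johnstone 1994) and local bandwidth selection (Lepski, Mammen and Spokoiny 1997; Goldenshluger and Nemirovski 1997) pursue both aims by smoothing over a neighbourhood in which the curve appears regular. To study such methods pointwise, Fan, Hall, Martin and Patil (1993) considered curves of the form

$$f(x)=f_0(x)+\sum_{j=1}^N\gamma_j\{\omega_j(x-x_j)\}.\tag{1.1}$$

The background $f_0$ and the compactly supported shapes $\gamma_j$ have $r$ bounded derivatives, and the frequencies $\omega_j$ may grow with the sample size $n$. For fixed centres $x_j$ they obtained, up to logarithms, mean squared errors of order $(\omega_j/n)^{2r/(2r+1)}$ at $x_j$ and $n^{-2r/(2r+1)}$ at any other fixed point. They remarked that $N$ and the centres could also be allowed to depend on $n$ without serious technical difficulty.

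We ask what then becomes of the second rate. Suppose that $x_0$ lies outside every episode, so that $f(x_0)=f_0(x_0)$, but that nothing else is known about the centres and frequencies. How accurately can $f(x_0)$ be estimated? One might expect the classical rate, since finitely many episodes could perhaps be located and cut out. One might equally expect no rate at all, since the neighbourhood of $x_0$ on which $f=f_0$ can be arbitrarily short.

Neither guess is right. When $f_0$ and the $\gamma_j$ range over balls of $r$-smooth functions, the minimax mean squared error is of exact order

$$n^{-2r/(2r+N+1)}.\tag{1.2}$$

This is the optimal rate of Stone (1980) for a function of $N+1$ variables. For $r=2$, a single episode that does not cover $x_0$ changes the rate from $n^{-4/5}$ to $n^{-2/3}$. If the episodes are known to stay at distance at least $d$ from $x_0$, the order is

$$n^{-2r/(2r+1)}+\min\{(nd)^{-1},\,n^{-2r/(2r+N+1)}\}.\tag{1.3}$$

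Thus episodes begin to matter at distance $n^{-1/(2r+1)}$. The risk grows as they approach, and levels off at a height determined by their number.

The constants in these results do not depend on $N$. Hence $f(x_0)$ can be estimated with uniform consistency if and only if $N=o(\log n)$. Derivatives are much more fragile: a multiple of $\log\log n$ episodes destroys consistency. The upper bound in (1.2) is attained by the median of $2N+1$ one-sided kernel estimators at widely separated scales, none of which uses the data closest to $x_0$. There is no cost, in order, for not knowing $N$.

The two aims of spatial adaptation also turn out to conflict. Suppose an estimator attains the bound of Fan et al. at episodes, uniformly over shapes, for every frequency $n^\alpha$ with $\alpha<1$. Then it has no uniform polynomial rate at a point lying between two episodes. We find the exact trade-off at each given frequency $\omega=o(n)$.

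Section 2 treats density estimation and Section 3 regression. Section 4 describes the trade-off, and Section 5 contains the proofs.

The closest earlier result that we know is due to Liu and Gao (2019). They showed that a contaminating density can slow estimation at a point where it vanishes, if it is less smooth than the target density, and they proved this by perturbing at two resolutions. Our lower bound may be viewed as an iteration of that idea over $N+1$ resolutions, in a model whose components are all equally smooth. Enlarged exponents also occur for degenerate designs (Gaïffas 2005), where the cause is a shortage of data. Spokoiny (1998) treated estimation near discontinuities using adaptively chosen windows that contain the target point.

In Gaussian models, Cai and Low (2004) extended the theory of Donoho and Liu (1991) to unions of $k$ convex sets. They bounded the minimax risk by a modulus of continuity, to within a factor of order $\log k$. Cai and Low (2005) described the cost of adaptation by a modulus between classes. That theory guides our approach. However, our classes are infinite unions whose moduli do not seem to have been computed, and our bounds match with no logarithmic factor.

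## 2 Density estimation between episodes

**2.1 Classes of curves.** Fix integers $r\ge1$ and $0\le\nu<r$, and a constant $B>0$, all regarded as known. We estimate $f^{(\nu)}(x_0)$, and take $x_0=0$.

Let $\mathcal B$ be the class of probability densities $f_0\in C^r(\mathbb R)$ with $\|f_0^{(i)}\|_\infty\le B$ for $0\le i\le r$. Let $\Gamma$ be the class of $\gamma\in C^r(\mathbb R)$ that vanish outside $(-1,1)$ and satisfy $\int\gamma=0$ and $\|\gamma^{(r)}\|_\infty\le B$. Taylor's theorem gives $\|\gamma\|_\infty\le B$ for $\gamma\in\Gamma$.

An *episode* is a function $e(x)=\gamma\{\omega(x-z)\}$ with $\gamma\in\Gamma$, $\omega\ge1$ and $z\in\mathbb R$. Its *window* is $J=(z-\omega^{-1},z+\omega^{-1})$. Equivalently, an episode with window $J$, where $|J|\le2$, is a $C^r$ function that vanishes outside $J$, integrates to zero and satisfies

$$\|e^{(r)}\|_\infty\le B(2/|J|)^r.\tag{2.1}$$

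For $d\ge0$, let $\mathcal F(N,d)$ consist of the densities (1.1) in which $f_0\in\mathcal B$ and the $N$ terms of the sum are episodes whose windows do not meet $[-d,d]$. Windows may overlap, and shapes may be zero. Put $\mathcal F(N)=\mathcal F(N,0)$. On these classes $f^{(\nu)}(0)=f_0^{(\nu)}(0)$.

For an estimator $T$ based on a random sample $X_1,\dots,X_n$ from $f$, write

$$R(T,\mathcal F)=\sup_{f\in\mathcal F}E_f\{T-f^{(\nu)}(0)\}^2,\qquad R(\mathcal F)=\inf_TR(T,\mathcal F).$$

Our rates are expressed through $\theta_{-1}=0$ and

$$\theta_k=\frac1{r-\nu}\sum_{i=0}^k\Big(\frac r{r-\nu}\Big)^i,\qquad a_k=n^{-1/\{2+(2\nu+1)\theta_k\}},\qquad k\ge0.\tag{2.2}$$

The classical rate is $a_0^2=n^{-2(r-\nu)/(2r+1)}$. When $\nu=0$ we have $\theta_k=(k+1)/r$, and $a_N^2$ equals (1.2).

**2.2 Medians of one-sided estimators.** Let $K$ vanish outside $[1,2]$, and on $[1,2]$ be the polynomial of degree at most $r-1$ for which

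$$\int t^iK(t)\,dt=\nu!\,\delta_{i\nu},\qquad 0\le i<r.$$

For a side $s=\pm1$ and a bandwidth $h>0$, put

$$Z_s(h)=\frac{s^\nu}{nh^{\nu+1}}\sum_{i=1}^nK(sX_i/h).$$

This statistic extrapolates to the origin from the data in $s[h,2h]$.

Let $a_*=4^{-r}$ and $M\ge0$. If $a_M>a_*$, set $T_M=0$. Otherwise put $h_k=a_M^{\theta_k}$ and

$$T_M=\operatorname{median}\{Z_{+1}(h_0),\dots,Z_{+1}(h_M),\ Z_{-1}(h_0),\dots,Z_{-1}(h_{M-1})\}.\tag{2.3}$$

Medians of one-sided linear smoothers are familiar in signal processing (Heinonen and Neuvo 1987). What matters here is the spacing of the bandwidths.

To remove the dependence on $M$ we use a variant of the comparison schemes of Lepski (1990) and Goldenshluger and Nemirovski (1997). Put $A=3\cdot8^rB\|K\|_\infty$, and let $M^*$ be the largest $M$ with $a_M\le a_*$. Start from $S_0=T_0$. For $1\le M\le M^*$, let $S_M$ be the point nearest to $S_{M-1}$ in

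$$[T_M-(A+1)a_M,\ T_M+(A+1)a_M].$$

Let $\hat T$ be the point of $[-B,B]$ nearest to $S_{M^*}$. If $a_0>a_*$, set $\hat T=0$.

**2.3 Convergence rates.** Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $r$ and $B$. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants. We read $1/0$ as $\infty$.

**Theorem 2.1.** *For all $n\ge1$, $N\ge0$ and $d\ge0$,*

$$R\{\mathcal F(N,d)\}\asymp a_0^2+\min\{a_N^2,\ (nd^{2\nu+1})^{-1}\}.\tag{2.4}$$

*In particular $R\{\mathcal F(N)\}\asymp a_N^2$, and $T_N$ attains this order. The same statements hold if the windows are required to be pairwise disjoint.*

The exponent has a simple informal explanation when $\nu=0$. To raise $f_0(0)$ by $a$ one must change the background over a width of about $a^{1/r}$. An episode of that width can cancel the change on one side of the origin, except on the innermost fraction $a^{1/r}$ of its window, which it needs in order to climb from zero. A narrower episode can treat the remainder in the same way.

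After $N$ rounds the visible change has width $a^{(N+1)/r}$, and it is undetectable when $na^{2+(N+1)/r}\le1$. Each round uses two episodes, one on each side, and two competing densities have $2N$ episodes between them. Conversely, $N$ episodes can spoil only $N$ of the $2N+1$ statistics in (2.3).

For $\nu\ge1$ we have $\theta_N=\nu^{-1}[\{r/(r-\nu)\}^{N+1}-1]$. Hence the minimax risk over $\mathcal F(N)$ tends to zero if and only if $\{r/(r-\nu)\}^N=o(\log n)$. For $r=2$ the first few rates are as follows.

| | $N=0$ | $N=1$ | $N=2$ | $N=3$ |
|---|---|---|---|---|
| $f(0)$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/7}$ | $n^{-1/2}$ |
| $f'(0)$ | $n^{-2/5}$ | $n^{-2/11}$ | $n^{-2/23}$ | $n^{-2/47}$ |

Pointwise adaptation between two smoothness classes costs a logarithmic factor (Lepski 1990; Brown and Low 1996). The classes $\mathcal F(N)$ also have different polynomial rates, but adaptation among them is free.

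**Theorem 2.2.** *The estimator $\hat T$, which does not depend on $N$, satisfies $R\{\hat T,\mathcal F(N)\}\le Ca_N^2$ for all $n\ge1$ and $N\ge0$.*

The reason is that when $M>N$, the median $T_M$ has an accurate majority even without its noisiest members.

Next suppose that the centres and frequencies are known. For windows $\mathbf J=(J_1,\dots,J_N)$, none containing $0$, let $\mathcal F_{\mathbf J}$ consist of the members of $\mathcal F(N)$ that have a representation with these windows. The second part of the next theorem concerns a fixed background and fixed shapes, as in Fan et al. (1993).

**Theorem 2.3.** *Let $M=\lfloor N/2\rfloor$.*

*(i) For all $n\ge1$ and $N\ge0$, $\ \sup_{\mathbf J}R(\mathcal F_{\mathbf J})\asymp a_M^2$.*

*(ii) Fix $N$. There are sequences $x_j(n)$ and $\omega_j(n)$ with the following property. For any sequence of estimators $T^{(n)}$ and any positive $\delta_n\to0$, there exist $f_0\in\mathcal B$ and $\gamma_1,\dots,\gamma_N\in\Gamma$, not depending on $n$, such that (1.1) defines some $f_n\in\mathcal F(N)$ for every $n$, and*

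$$\limsup_{n\to\infty}\ (\delta_na_M^2)^{-1}E_{f_n}\{T^{(n)}-f_0^{(\nu)}(0)\}^2=\infty.$$

So for $N\ge2$, moving centres already rule out the classical rate between episodes, by a power of $n$ and for every estimator. Part (ii) is only a lower bound. We do not determine the exact rate for fixed shapes and unknown windows.

Finally, even one episode makes nonlinearity essential. This is an instance of the principle that linear estimators are governed by the convex hull of the class (Cai and Low 2004).

**Theorem 2.4.** *Let $\nu=0$ and $n\ge2$. Every estimator $T=n^{-1}\sum_iW(X_i)$, with $W$ nonrandom but possibly depending on $n$, satisfies $R\{T,\mathcal F(1)\}\ge c(\log n)^{-2}$.*

## 3 Nonparametric regression between episodes

Suppose now that we observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad X_i=i/n-1/2,\qquad 1\le i\le n,\tag{3.1}$$

with independent and identically distributed errors of mean zero. Define the classes as in subsection 2.1, but drop the requirements that $f$ and $f_0$ be densities and that $\int\gamma_j=0$.

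For $h\le1/4$, fit a polynomial of degree $r-1$ by least squares to the pairs $(X_i,Y_i)$ with $sX_i\in[h,2h]$. Let $Z_s(h)$ be its $\nu$'th derivative at the origin. Construct $T_M$ and $\hat T$ as before, with a sufficiently small $a_*$ and a sufficiently large $A$, both depending only on $r$ and $B$. When $r=2$, $T_M$ is a median of extrapolated local linear fits.

**Theorem 3.1.** *If the errors in (3.1) are Normal with variance $\sigma^2>0$, then Theorems 2.1–2.3 hold, with constants depending also on $\sigma$. Their upper bounds hold whenever $E\varepsilon_1^6<\infty$, with constants depending also on that moment.*

In particular, the conservation of mass by episodes, which is forced in the density model, has no effect on the rates.

## 4 The cost of local adaptivity

We return to densities and take $\nu=0$. In practice one may not know whether the origin lies inside an episode. Let $\mathcal G(\omega)$ be the class of densities $f_0+e$, where $f_0\in\mathcal B$ and $e$ is one episode of frequency at most $\omega$, whose window may contain the origin.

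Put $q=n/\omega$. For $q\ge1$ the minimax rate over $\mathcal G(\omega)$ is $q^{-2r/(2r+1)}$, the benchmark of Fan et al. (1993). The next theorem identifies the best performance between episodes that is compatible with attaining, or nearly attaining, this benchmark.

**Theorem 4.1.** *Fix $N\ge2$, let $M=\lfloor N/2\rfloor$, and put*

$$\Psi=(q^{-1}\log q)^{2r/(2r+M+1)}+n^{-2r/(2r+N+1)}.$$

*Fix $\lambda>2r/(2r+M+1)$ and $C_1>0$. There are positive constants $c$, $C$ and $q_0$, depending only on $r,B,N,\lambda,C_1$, such that the following hold whenever $1\le\omega\le n/q_0$.*

*(i) Every estimator $T$ with $R\{T,\mathcal G(\omega)\}\le C_1q^{-\lambda}$ satisfies $R\{T,\mathcal F(N)\}\ge c\Psi$.*

*(ii) Some estimator $T$, depending on $\omega$ and $N$, satisfies both $R\{T,\mathcal G(\omega)\}\le Cq^{-2r/(2r+1)}$ and $R\{T,\mathcal F(N)\}\le C\Psi$.*

Compare the two terms of $\Psi$. When $\omega=o(n)$, the minimax rates over $\mathcal G(\omega)$ and $\mathcal F(N)$ can be attained together if and only if

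$$\omega=O\{n^{(N-M)/(2r+N+1)}/\log n\}.$$

For $N=2$ the critical frequency is $n^{1/(2r+3)}/\log n$.

Fan et al. state the bound $(\omega n^{-1}\log n)^{2r/(2r+1)}$ for wavelet thresholding with fixed shapes. Suppose that some estimator attains this order uniformly over $\mathcal G(n^\alpha)$, where $0\le\alpha<1$. Part (i) applies with any $\lambda$ strictly between $r/(r+1)$ and $2r/(2r+1)$. It shows that the maximum risk over $\mathcal F(2)$ is at least of order $n^{-(1-\alpha)r/(r+1)}$. If one estimator attains the bound for every $\alpha<1$, it therefore has no polynomial rate over $\mathcal F(2)$, although the minimax rate there is $n^{-2r/(2r+3)}$.

## 5 Proofs

Write $\mu=f^{(\nu)}(0)$, so that $|\mu|\le B$ on $\mathcal F(N)$. By (2.2),

$$(r-\nu)\theta_k=1+r\theta_{k-1}.\tag{5.1}$$

The increments $\theta_k-\theta_{k-1}$ are nondecreasing and at least $1/r$. Two lemmas underlie all the proofs. The first counts the statistics that episodes can spoil.

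**Lemma 5.1.** *Let $0<a\le4^{-r}$ and $0<h_{-1}\le1$, and define $h_k$ by $h_k^{r-\nu}=ah_{k-1}^r$ for $k\ge0$. Put $\sigma_k^2=(nh_k^{2\nu+1})^{-1}$ and $\xi_{s,k}=Z_s(h_k)-EZ_s(h_k)$. For $f\in\mathcal F(N)$ there is a set of at most $N$ "bad" pairs $(s,k)$, determined by the windows and the $h_k$'s. Every other ("good") pair with $k\ge0$ satisfies*

$$|EZ_s(h_k)-\mu|\le Aa,\qquad E\xi_{s,k}^2\le C\sigma_k^2,\qquad E\xi_{s,k}^6\le C\sigma_k^6\{1+(nh_k)^{-2}\}.\tag{5.2}$$

**Proof of Lemma 5.1.** By induction,

$$h_k/h_{k-1}=(ah_{k-1}^\nu)^{1/(r-\nu)}\le1/4.\tag{5.3}$$

Every window lies on one side of the origin. We treat the positive side; the other is symmetric.

Let $e$ be an episode with window $(u,v)$, where $u\ge0$. Then

$$|e(x)|\le B(4x/v)^r,\qquad 0\le x\le v/2.\tag{5.4}$$

Indeed, if $u\ge v/2$ the left side is zero. Otherwise (2.1) gives $\|e^{(r)}\|_\infty\le B(4/v)^r$, and Taylor's theorem applies because $e$ vanishes on $(-\infty,0]$.

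Define the *level* of $e$ to be $\ell=\min\{k\ge0:h_k<v\}$. If $k<\ell$, then $e$ vanishes on $[h_k,2h_k]$. If $k>\ell$, then $2h_k\le h_\ell/2<v/2$. So by (5.3) and (5.4), on $[h_k,2h_k]$,

$$|e|\le8^rB(h_k/h_\ell)^r=8^rB\,ah_k^\nu(h_{k-1}/h_\ell)^r\le8^rB\,ah_k^\nu\,4^{-(k-1-\ell)}.\tag{5.5}$$

Let $N_\ell$ be the number of episodes of level $\ell$ on the positive side. Call $(+1,k)$ bad if $\ell\le k<\ell+N_\ell$ for some $\ell$. There are at most $\sum_\ell N_\ell$ such pairs, and hence at most $N$ bad pairs on the two sides together.

If $(+1,k)$ is good, then $N_\ell\le k-\ell$ for every $\ell\le k$, and in particular $N_k=0$. Summing (5.5) over the episodes gives

$$\sup_{[h_k,2h_k]}|f-f_0|\le8^rB\,ah_k^\nu\sum_{i\ge1}i\,4^{-(i-1)}\le2\cdot8^rB\,ah_k^\nu.\tag{5.6}$$

On the same interval, $f_0$ differs from its Taylor polynomial of degree $r-1$ at the origin by at most $B(2h_k)^r\le2^rB\,ah_k^\nu$. Since

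$$EZ_s(h)=s^\nu h^{-\nu}\int K(t)f(sht)\,dt,$$

the moment conditions on $K$ yield the first bound in (5.2).

By (5.6), $f\le C$ on $[h_k,2h_k]$. Thus $\xi_{+1,k}$ is a sum of $n$ independent centred variables $V_i$ with $E|V_i|^p\le Ch_k(nh_k^{\nu+1})^{-p}$ for $p=2,6$. This gives the second bound. The third follows from the inequality of Rosenthal (1970),

$$E\Big(\sum V_i\Big)^6\le C\Big\{\Big(\sum EV_i^2\Big)^3+\sum EV_i^6\Big\}.\qquad\square$$

The second lemma splits a narrow bump at the origin into a wide bump and episodes that avoid the origin. We fix three ingredients.

- Let $f_*$ be a smooth density, equal to a constant $b>0$ on $[-1,1]$, with $\|f_*^{(i)}\|_\infty\le B/2$ for $0\le i\le r$. A sufficiently dilated flat-topped density will do. Note that $b\le\min(B/2,1/2)$.
- Let $g$ be a smooth function vanishing outside $(-1,1)$, with $g(x)=x^\nu/\nu!$ for $|x|\le1/2$ and $\int_0^1g=\int_{-1}^0g=0$.
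- Put $G=\max_{0\le i\le r}\|g^{(i)}\|_\infty$ and $\eta=b/(8G)$. Any smaller positive constant $\eta$ would serve equally well.

**Lemma 5.2.** *Let $0<a\le1$ and $1\ge h_{-1}\ge h_0\ge\dots\ge h_M>0$, with $h_k^{r-\nu}\ge ah_{k-1}^r$ for $0\le k\le M$. Define*

$$u_k(x)=\eta ah_k^\nu g(x/h_k),\qquad e_{s,k}(x)=\{u_k(x)-u_{k-1}(x)\}I(sx>0),$$

*for $0\le k\le M$ and $1\le k\le M$ respectively, so that*

$$u_M=u_0+\sum_{k=1}^M(e_{+1,k}+e_{-1,k}).\tag{5.7}$$

*(a) Each $e_{s,k}$ is an episode with window $s(h_k/2,h_{k-1})$. Moreover $|u_k|\le b/8$ and $|e_{s,k}|\le b/4$.*

*(b) The function $u_0$ is an episode with window $(-h_{-1},h_{-1})$. If $h_{-1}=1$, then $f_*+u_0\in\mathcal B$.*

*(c) Let $f_1$ and $f_2$ be densities with $f_1\ge b/2$ on $[-1,1]$ and $f_2-f_1=wu_M$, where $|w|\le1$. If an estimator of $f^{(\nu)}(0)$ has root mean squared error $\rho_i$ under $f_i$, then*

$$|w|\eta a\le\rho_2+\rho_1\exp(\tfrac12na^2h_M^{2\nu+1}).\tag{5.8}$$

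**Proof of Lemma 5.2.** The uniform bounds in (a) are immediate. Both $u_k$ and $u_{k-1}$ equal $\eta ax^\nu/\nu!$ for $|x|\le h_k/2$. Both vanish for $|x|\ge h_{k-1}$, and both integrate to zero on each half-line. Hence $e_{s,k}$ is smooth, vanishes outside the stated window and has integral zero. Also

$$\|e_{s,k}^{(r)}\|_\infty\le2\eta Gah_k^{\nu-r}\le(b/4)h_{k-1}^{-r}.$$

This implies (2.1), because the window has length at most $h_{k-1}$.

For $0\le i\le r$ we have $\|u_0^{(i)}\|_\infty\le\eta Gah_0^{\nu-r}\le(b/8)h_{-1}^{-r}$. Together with $\int u_0=0$ and $|u_0|\le b/8$, this proves (b).

For (c) we use the argument behind the constrained risk inequality of Brown and Low (1996). First,

$$\int u_M^2/f_1\le(2/b)\cdot2h_M(\eta Gah_M^\nu)^2\le a^2h_M^{2\nu+1}.\tag{5.9}$$

The likelihood ratio $\Lambda$ of the sample under $f_2$ relative to $f_1$ therefore satisfies

$$E_1\Lambda^2=\Big(1+w^2\int u_M^2/f_1\Big)^n\le\exp(na^2h_M^{2\nu+1}).$$

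Put $\mu_i=f_i^{(\nu)}(0)$, so that $\mu_2-\mu_1=w\eta a$. For any estimator $T$,

$$|\mu_2-\mu_1|\le E_2|T-\mu_2|+E_1(\Lambda|T-\mu_1|).$$

The Cauchy–Schwarz inequality now gives (5.8). $\square$

**Proof of Theorem 2.1.** We begin with the upper bound. If $a_N>a_*$, the risk of $T_N=0$ is at most $B^2\le Ca_N^2$. Otherwise, by (5.1), Lemma 5.1 applies with $a=a_N$ and $h_k=a^{\theta_k}$, and (2.2) gives $\sigma_N=a_N$.

At least $N+1$ of the $2N+1$ statistics defining $T_N$ are good. Any interval containing $N+1$ of these statistics contains their median. Therefore

$$|T_N-\mu|\le Aa_N+\max|\xi_{s,k}|,$$

where the maximum is over good pairs with $k\le N$. By (5.2) and (5.3),

$$E(T_N-\mu)^2\le Ca_N^2+C\sum_{k=0}^N\sigma_k^2\le Ca_N^2.\tag{5.10}$$

If $d>0$ we may instead use $Z_{+1}(h)$ with $h=\frac14\min(n^{-1/(2r+1)},d)$. Since $f=f_0$ on $[h,2h]$, its risk is at most

$$C\{h^{2(r-\nu)}+(nh^{2\nu+1})^{-1}\}\le C\{a_0^2+(nd^{2\nu+1})^{-1}\}.\tag{5.11}$$

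The smaller of (5.10) and (5.11) gives the upper bound in (2.4).

For the lower bound, first let $d<1/2$. Put

$$a=2^{-r}\min[a_N,\{n(2d)^{2\nu+1}\}^{-1/2}],\qquad h_k=\max(a^{\theta_k},2d),\quad -1\le k\le N.$$

Then $h_{-1}=1$ and $na^2h_N^{2\nu+1}\le1$. The inequality $h_k^{r-\nu}\ge ah_{k-1}^r$ follows from (5.1) if $h_{k-1}>2d$, and is trivial if $h_{k-1}=h_k=2d$. So Lemma 5.2 applies with $M=N$. With $s_k=(-1)^k$, define

$$f_1=f_*-\sum_{k=1}^Ne_{-s_k,k},\qquad f_2=(f_*+u_0)+\sum_{k=1}^Ne_{s_k,k}.$$

Within each sum, the nonzero episodes have disjoint windows. To see this, note that two episodes on the same side have indices $k$ and $k'\ge k+2$. If the second is nonzero, then $h_{k'-1}>2d$, and so

$$h_{k'-1}=a^{\theta_{k'-1}}\le a^{1/r}a^{\theta_k}\le h_k/2.$$

The zero episodes may be assigned disjoint windows far from the origin.

It follows that $|f_i-f_*|\le3b/8$, with $f_i=f_*$ outside $[-1,1]$. Thus $f_1$ and $f_2$ are densities, and are at least $b/2$ on $[-1,1]$. Both belong to $\mathcal F(N,d)$, because $h_k/2\ge d$. By (5.7), $f_2-f_1=u_N$. Now (5.8) gives $\max(\rho_1,\rho_2)\ge\eta a/(1+e^{1/2})$, so that

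$$R\{\mathcal F(N,d)\}\ge c\min\{a_N^2,(nd^{2\nu+1})^{-1}\}.$$

The case $N=d=0$ gives $R(\mathcal B)\ge ca_0^2$, and $\mathcal B\subseteq\mathcal F(N,d)$ for all $N$ and $d$. This supplies the first term in (2.4). It also settles the case $d\ge1/2$, since then $(nd^{2\nu+1})^{-1}\le C/n\le Ca_0^2$. All the densities used have disjoint windows, which proves the last assertion. $\square$

**Proof of Theorem 2.2.** Let $f\in\mathcal F(N)$. If $a_N>a_*$, the risk is at most $4B^2\le Ca_N^2$. So assume $N\le M^*$.

If $y'$ is the point of a closed interval $I$ nearest to $y$, then $|y'-\mu|\le\max\{|y-\mu|,\operatorname{dist}(\mu,I)\}$. Also $|S_N-T_N|\le(A+1)a_N$. Consequently, with $D_M=\{|T_M-\mu|-(A+1)a_M\}_+$,

$$(\hat T-\mu)^2\le\{|T_N-\mu|+(A+1)a_N\}^2+\sum_{M=N+1}^{M^*}D_M^2.\tag{5.12}$$

By (5.10), the first term has mean at most $Ca_N^2$.

Fix $M$ with $N<M\le M^*$, and apply Lemma 5.1 with $a=a_M$ and $h_k=a_M^{\theta_k}$. Put $L=\lfloor(M+N)/2\rfloor$, so that $N\le L<M$. All $2L+2$ pairs with $k\le L$ occur in (2.3). At least $2L+2-N\ge M+1$ of them are good. Hence

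$$D_M\le(\max|\xi_{s,k}|-a_M)_+,\qquad\text{and so}\qquad D_M^2\le a_M^{-4}\sum\xi_{s,k}^6,$$

where the maximum and the sum run over good pairs with $k\le L$. For these pairs $nh_k\ge nh_M^{2\nu+1}=a_M^{-2}\ge1$. By (5.2) and (5.3),

$$ED_M^2\le Ca_M^{-4}\sigma_L^6=Ca_M^2\zeta^3,\qquad\zeta=(h_M/h_L)^{2\nu+1}=a_M^{(2\nu+1)(\theta_M-\theta_L)}.$$

The increments of $\theta_k$ are nondecreasing and $M-L\ge L-N$, so $\theta_M-\theta_N\le2(\theta_M-\theta_L)$. Using $a_N\le a_M$ and (2.2), we obtain

$$(a_N/a_M)^2\ge(a_N/a_M)^{2+(2\nu+1)\theta_N}=a_M^{(2\nu+1)(\theta_M-\theta_N)}\ge\zeta^2.$$

Moreover $\zeta\le4^{-(M-L)}\le2^{-(M-N)}$, by (5.3). Thus $ED_M^2\le Ca_N^2\,2^{-(M-N)}$, and summation in (5.12) completes the proof. $\square$

**Proof of Theorem 2.3.** (i) Put $a=a_M$ and $h_k=a^{\theta_k}$. If $a>a_*$, the zero estimator gives the upper bound. Otherwise, since $2M+2>N$, some pair $(s,k)$ with $k\le M$ is good. It can be identified from the windows, and by (5.2) the estimator $Z_s(h_k)$ has risk at most $Ca_M^2$.

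For the lower bound, take the $2M$ windows of Lemma 5.2. If $N$ is odd, add the window $(1,2)$ with zero shape. By (5.7), both $f_*$ and $f_*+u_M$ lie in the resulting class $\mathcal F_{\mathbf J}$. Now apply (5.8), noting that $na^2h_M^{2\nu+1}=1$.

(ii) We use the standard randomisation method for individual lower bounds (Györfi, Kohler, Krzyżak and Walk 2002, Chapter 3). For each $n$, let $x_j(n)$, $\omega_j(n)$ and $\gamma_{j,n}$ be the centres, frequencies and shapes just constructed. Write $u_{0,n}$ and $u_{M,n}$ for the corresponding bumps.

Choose $n_1<n_2<\cdots$ with $\delta_{n_i}\le8^{-i}$, and put $w_i=2^{-i}/(N+1)$. For $\tau\in\{0,1\}^{\mathbb N}$ define

$$f_0^\tau=f_*+\sum_{i\ge1}\tau_iw_iu_{0,n_i},\qquad\gamma_j^\tau=\sum_{i\ge1}\tau_iw_i\gamma_{j,n_i}.$$

The series converge in $C^r$. By convexity, $f_0^\tau\in\mathcal B$ and $\gamma_j^\tau\in\Gamma$. Let $f_n^\tau$ be given by (1.1) with these functions and with $x_j(n)$ and $\omega_j(n)$. Then $|f_n^\tau-f_*|\le b/4$, and $f_n^\tau=f_*$ outside $[-1,1]$. So $f_n^\tau\in\mathcal F(N)$.

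When $n=n_i$, switching $\tau_i$ changes $f_n^\tau$ by exactly $\pm w_iu_{M,n}$, in view of (5.7). By (5.8), for at least one of the two values of $\tau_i$ the risk of $T^{(n_i)}$ is at least $cw_i^2a_M^2$.

Let the $\tau_i$ be independent fair coin tosses. For each $i$ this lower bound holds with probability at least $1/2$. Hence, with probability at least $1/2$, it holds for infinitely many $i$. Since $w_i^2/\delta_{n_i}\to\infty$, any such $\tau$ proves the result. $\square$

**Proof of Theorem 2.4.** Let $\rho^2=R\{T,\mathcal F(1)\}$, which we may assume finite. The bias $\beta(f)=\int Wf-f(0)$ is linear in $f$. Apply Lemma 5.2 with $a=1/2$, $h_k=2^{-(k+1)/r}$ and $M=\lceil r\log_2n\rceil$, so that $h_M\le1/n$.

For each of the $2M+1$ terms $v$ on the right of (5.7), both $f_*$ and $f_*+v$ lie in $\mathcal F(1)$. Hence $|\beta(v)|\le2\rho$, and $|\beta(u_M)|\le2(2M+1)\rho$. Since $\int u_M=0$, the Cauchy–Schwarz inequality and (5.9) give

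$$\Big|\int Wu_M\Big|^2\le\operatorname{var}_{f_*}\{W(X_1)\}\int u_M^2/f_*\le n\rho^2h_M\le\rho^2.$$

Therefore $\eta/2=u_M(0)\le(4M+3)\rho$. $\square$

**Proof of Theorem 3.1.** Put $t_i=sX_i/h$ and $p(t)=(1,t,\dots,t^{r-1})^{\mathsf T}$. For $h\le1/4$ and $nh\ge1$,

$$(nh)^{-1}\sum_{t_i\in[1,2]}p(t_i)p(t_i)^{\mathsf T}=\int_1^2p(t)p(t)^{\mathsf T}dt+O\{(nh)^{-1}\},$$

and the integral is positive definite. So there is a constant $C_0=C_0(r)\ge1$ such that, for $nh\ge C_0$, the statistic $Z_s(h)$ is a linear combination of at most $2nh$ of the $Y_i$, with weights bounded by $C(nh^{\nu+1})^{-1}$. It is exact for polynomials of degree less than $r$.

Inequality (5.6) used neither positivity nor $\int\gamma_j=0$. Combined with these weight bounds and Rosenthal's inequality, it gives (5.2) whenever $nh_k\ge C_0$, for a suitable $A=A(r,B)$. Take $a_*=\min(4^{-r},C_0^{-1/2})$. Then the bandwidths $h_k=a_M^{\theta_k}$, $k\le M$, satisfy $nh_k\ge a_M^{-2}\ge C_0$ whenever $a_M\le a_*$. If the bandwidth in (5.11) has $nh<C_0$, that bound exceeds a positive constant and we use the zero estimator. The proofs of the upper bounds now apply as written.

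For the lower bounds use the same functions, with $\eta$ reduced if necessary so that $2\eta^2G^2\le\sigma^2$. At most $2nh_M+1$ design points lie in $[-h_M,h_M]$. In Lemma 5.2(c), therefore,

$$E_1\Lambda^2=\exp\Big\{w^2\sigma^{-2}\sum_iu_M(X_i)^2\Big\}\le\exp(na^2h_M^{2\nu+1}+\tfrac12).$$

So (5.8) holds with $\rho_1$ multiplied by $e^{1/4}$, which affects only constants. $\square$

**Proof of Theorem 4.1.** For a constant $\kappa>0$, to be chosen, put

$$a=(\kappa q^{-1}\log q)^{r/(2r+M+1)},\qquad h_k=\omega^{-1}a^{(k+1)/r},\quad k\ge-1.$$

Then $h_k^r=ah_{k-1}^r$ and $na^2h_M=\kappa\log q$. For large $q$ we have $a\le4^{-r}$, so both lemmas apply.

(i) Take $\kappa=\lambda-2r/(2r+M+1)$. By Lemma 5.2,

$$f_1=f_*+u_0\in\mathcal G(\omega),\qquad f_2=f_1-u_M=f_*-\sum_{k=1}^M(e_{+1,k}+e_{-1,k})\in\mathcal F(N).$$

By hypothesis $\rho_1^2\le C_1q^{-\lambda}$. Hence, by (5.8),

$$\rho_2\ge\eta a-C_1^{1/2}q^{(\kappa-\lambda)/2}=\eta a-C_1^{1/2}q^{-r/(2r+M+1)}\ge\eta a/2$$

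for all large $q$. This gives the first term of $\Psi$, and Theorem 2.1 gives the second.

(ii) Put $h=\omega^{-1}q^{-1/(2r+1)}$ and $U=Z_{+1}(h)$. Since $M\ge1$, we have $h_M\le h\le h_0$ for large $q$. Let $\mathcal E$ be the event that

$$|Z_s(h_k)-U|\le2(A+1)a\qquad\text{for }s=\pm1\text{ and }0\le k\le M.$$

Define $T=U$ on $\mathcal E$, and $T=\hat T$ otherwise.

Suppose first that $f\in\mathcal G(\omega)$. Then $\|f\|_\infty\le2B$ and $\|f^{(r)}\|_\infty\le2B\omega^r$. So for any $h'>0$, the statistic $Z_s(h')$ has absolute bias at most $A(\omega h')^r$ and variance at most $C(nh')^{-1}$. In particular $E(U-\mu)^2\le Cq^{-2r/(2r+1)}$.

For $h_M\le h'\le h_0$ the absolute bias is at most $Aa$. The variables averaged in $Z_s(h')$ are bounded by $C/h'$ and have variance at most $C/h'$. Bernstein's inequality therefore gives

$$P\{|Z_s(h')-EZ_s(h')|>a\}\le2\exp(-c_0nh'a^2)\le2q^{-c_0\kappa},$$

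with $c_0=c_0(r,B)>0$. Take $\kappa=1/c_0$. Then $P(\mathcal E^c)\le2(2M+3)/q$. Since $|\hat T-\mu|\le3B$,

$$E(T-\mu)^2\le E(U-\mu)^2+9B^2P(\mathcal E^c)\le Cq^{-2r/(2r+1)}.$$

Now suppose that $f\in\mathcal F(N)$. Since $2M+2>N$, Lemma 5.1 provides a good pair $(s,k)$ with $k\le M$. For this pair,

$$E\{Z_s(h_k)-\mu\}^2\le A^2a^2+C(nh_M)^{-1}\le Ca^2.$$

On $\mathcal E$ we have $|U-\mu|\le2(A+1)a+|Z_s(h_k)-\mu|$. By Theorem 2.2, therefore,

$$E(T-\mu)^2\le Ca^2+E(\hat T-\mu)^2\le C\Psi.\qquad\square$$

## REFERENCES

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Cai, T.T. and Low, M.G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32**, 552–576.

Cai, T.T. and Low, M.G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33**, 2311–2343.

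Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19**, 668–701.

Fan, J., Hall, P., Martin, M. and Patil, P. (1993). Adaptation to high spatial inhomogeneity based on wavelets and on local linear smoothing. *Mimeo Series 2307*, Institute of Statistics, University of North Carolina.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14**, 1–27.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

Heinonen, P. and Neuvo, Y. (1987). FIR-median hybrid filters. *IEEE Trans. Acoust. Speech Signal Process.* **35**, 832–838.

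Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.

Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Statist.* **13**, 3613–3653.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8**, 273–303.

Spokoiny, V.G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26**, 1356–1378.

Stone, C.J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8**, 1348–1360.
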